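# Robust Submodular Maximization Without Monotonicity: A Tight Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider choosing at most $k$ items so that a submodular objective remains large after the worst-case removal of up to $\tau$ of them. For monotone objectives, constant-factor guarantees are known for $\tau$ almost as large as $k$. We determine the approximability of this problem for general non-negative submodular objectives. Unless P = NP, the best polynomial-time factor is $\Theta(1/\sqrt\tau)$. The hardness holds for directed cut functions, even when $k$ is far larger than $\tau$. More generally, if the returned set faces only $(1-\epsilon)\tau$ removals while the benchmark faces $\tau$, the best factor is $\Theta(\epsilon+1/\sqrt\tau)$. The algorithm is deterministic and applies to every $\tau<k$.

## 1 Introduction

Many selection problems in machine learning have submodular objectives. Some of these are monotone, but objectives that reward diversity, measure a cut, or count revenue are not. Without robustness requirements, this distinction changes only the constant in the approximation guarantee [7, 4].

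In the *robust* problem [11], an adversary sees the selected set and removes up to $\tau$ of its elements. For monotone objectives, Orlin, Schulz and Udwani [13] obtained the factor $0.387$ when $\tau=o(\sqrt k)$. Bogunovic, Mitrović, Scarlett and Cevher [2] extended it to $\tau=o(k)$, up to logarithmic factors. Both algorithms protect a good solution by adding backup elements. For a non-monotone objective, a backup can destroy the value it was meant to protect. To our knowledge, no guarantee was known for such objectives in this model.

| Algorithm | Objective | Range of $\tau$ | Removals faced | Approx. |
|---|---|---|---|---|
| OSU [13] | monotone | $o(\sqrt k)$ | $\tau$ | $0.387$ |
| PRo [2] | monotone | $o(k/\log^3k)$ | $\tau$ | $0.387$ |
| Oblivious-Greedy [3] | monotone | $o(k/\log k)$ | $\tau$ | $0.387$ |
| ExRo (this paper) | general | all | $\tau$ | $\Theta(1/\sqrt\tau)$ |
| ExRo (this paper) | general | all | $(1-\epsilon)\tau$ | $\Theta(\epsilon+1/\sqrt\tau)$ |

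*Table 1: Polynomial-time guarantees. The last two are optimal up to a constant unless P = NP.*

**Contributions.** We show that dropping monotonicity costs a polynomial factor in robust maximization, and we identify that factor.

First, beating $O(1/\sqrt\tau)$ is NP-hard for cut functions of unweighted acyclic digraphs. This holds whenever $k\ge\tau+\sqrt\tau$. It therefore covers the regimes in which the monotone problem has a constant factor, as well as the linear regime $\tau=\alpha k$ highlighted in [2].

Second, we give an Exchange-based Robust (ExRo) algorithm that matches this bound for every non-negative submodular function, with no logarithmic loss.

Third, we determine the whole trade-off between value and robustness. In particular, giving up any constant fraction of the robustness restores a constant factor, and nothing less does.

## 2 Problem Statement

Let $|V|=n$, and let $f:2^V\to\mathbb R_{\ge0}$ satisfy $f(\emptyset)=0$ and be *submodular*:
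$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B).$$
We do not assume monotonicity. The function is given by a value oracle. To measure running time, we take its values to be integers, and "polynomial" refers to $n$ and their bit length. We write $A+u$ and $A-u$ for adding and removing an element. For a vector $x$, we write $x(A)=\sum_{u\in A}x_u$, with missing coordinates read as zero.

For $1\le\tau<k\le n$, define
$$g_t(S)=\min_{Z\subseteq S,\ |Z|\le t}f(S\setminus Z),\qquad \mathrm{OPT}_\tau=\max_{|S|\le k}g_\tau(S).$$
Given $\epsilon\in[0,1]$, we seek a set $S$ with $|S|\le k$ for which $g_t(S)$ is large compared with $\mathrm{OPT}_\tau$, where $t=\lceil(1-\epsilon)\tau\rceil$. The case $\epsilon=0$ is the formulation of [13, 2].

Two examples show why the usual methods fail. Take the cut function of a digraph in which $k$ leaves each have a unit arc to a hub, and the hub has an arc of weight $2$ to a sink. The leaves have robust value $k-\tau$. Any algorithm that keeps the best singleton, as those in [13, 2, 3] do, obtains at most $2$.

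The standard remedy for non-monotonicity is to discard elements at random. But if $f$ is additive and exactly $\tau+1$ elements have positive value, then discarding any one of them leaves robust value zero.

**Related work.** Dütting et al. [6] obtain constant factors for non-monotone objectives in a different model, where the solution is chosen from a summary *after* the deletions. Kawase and Sumita [10] study randomized strategies against a list of non-monotone objectives. They use the classical convolution (1) below as a substitute for truncation.

Our subroutines remove few elements so that no low-value set remains. This is related to source location and to minimum transversals of deficient sets. Sakashita et al. [14] solve such problems exactly for posi-modular submodular functions, and show that submodularity alone does not suffice. The use of two disjoint greedy solutions in Appendix C follows an idea of Gupta et al. [8]. Greedy vectors and exchange capacities are standard polymatroid tools [15].

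## 3 Applications

**Robust diversified summarization.** A common summarization objective [12] rewards relevance and penalizes redundancy:
$$f(S)=\sum_{u\in S}\mathrm{rel}(u)-\sum_{\{u,v\}\subseteq S}\mathrm{sim}(u,v),\qquad \mathrm{sim}\ge0 .$$
As in the personalized summarization task of [2], a user may reject some of the selected items. Our algorithm applies whenever $f$ is non-negative.

**Robust revenue maximization.** A seller offers a product for free to a set $S$ and earns revenue from the other users whom $S$ influences [9]. Some recipients may decline the offer. With linear influence, the revenue is the weight of the arcs leaving $S$.

Both classes contain the directed cut functions, so our hardness result applies to both.

## 4 Algorithm and its Guarantees

### 4.1 The algorithm

The algorithm never evaluates $g_t$. Instead, it records each candidate set together with a proven lower bound on $g_t$.

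One kind of candidate comes from the convolution
$$f_\lambda(S)=\min_{A\subseteq S}\big(f(A)+\lambda|S\setminus A|\big).\tag{1}$$
This function is non-negative, and taking the union and intersection of minimizers shows that it is submodular. By definition, $g_t(S)\ge f_\lambda(S)-\lambda t$.

The other candidates come from two subroutines, SOLID and LOAD. To set their parameters, let
$$\sigma=\max\{\tau-t,\lceil\sqrt\tau\rceil\},$$
and let $\omega_j$ be $\min\{(j\sigma)^{-1/2},\ \sigma/j^2\}$ rounded down to a power of two.

> **Algorithm 1: ExRo**
>
> For each $v\in\{1,2,4,\dots\}$ with $v\le n\max_uf(\{u\})$:
>
> 1. Set $\lambda=v/(16\tau)$. Find a $1/4$-approximate maximizer $S$ of $f_\lambda$ subject to $|S|\le k$. Record it with the bound $f_\lambda(S)-\lambda t$.
> 2. For $r=1,\dots,k-t$, set $\beta=\lceil r/5\rceil$, $m=t+\beta$ and $a=v\omega_r/8$. Run SOLID$(m,\beta,a)$ and LOAD$(m,\beta,a)$. Record each returned set with the bound from Proposition 4.2 or 4.3.
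>
> Return the recorded set with the largest bound, or $\emptyset$ if there is none.

### 4.2 Subroutines and assumptions

We use two published algorithms. A submodular function can be minimized in polynomial time [15], so $f_\lambda$ can be evaluated. A non-negative submodular function can be maximized under a cardinality constraint within a factor $1/e$, deterministically and in polynomial time [4]. Together these implement step 1.

The new subroutines succeed whenever a set of the following kind exists. They do not need to know the set.

**Definition 4.1.** Let $1\le\beta\le m$ be integers and let $a>0$. An *$(m,\beta,a)$-witness* is a set $O$ with $|O|\ge m+4(\beta-1)$ such that
$$f(A)\ge a\min\{|A|,\beta\}\qquad\text{for all }A\subseteq O.$$

**Proposition 4.2.** *In polynomial time, SOLID$(m,\beta,a)$ either fails or returns a set $S$ of size $m$ with*
$$g_{m-\beta}(S)\ge\frac{a}{52R},\qquad R=\big\lceil\log_2(6+2m/\beta^2)\big\rceil .$$
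*It does not fail if an $(m,\beta,a)$-witness exists.*

**Proposition 4.3.** *In polynomial time, LOAD$(m,\beta,a)$ either fails or returns a set $S$ of size $m$ with*
$$g_{m-\beta}(S)\ge\frac{a\beta^2}{54m}.$$
*It does not fail if an $(m,\beta,a)$-witness exists.*

The first bound is the useful one for $\beta\lesssim\sqrt m$, and the second for $\beta\gtrsim\sqrt m$.

### 4.3 Main results: Approximation guarantee and hardness

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. For every normalized non-negative submodular $f$, all $1\le\tau<k$ and all $\epsilon\in[0,1]$, ExRo returns in deterministic polynomial time a set $S$ with $|S|\le k$ and*
$$g_{\lceil(1-\epsilon)\tau\rceil}(S)\ \ge\ c\Big(\epsilon+\frac1{\sqrt\tau}\Big)\mathrm{OPT}_\tau .$$

**Theorem 4.5.** *There are absolute constants $C,\epsilon_0>0$ with the following property. Let $\epsilon=\epsilon(\tau)\in[0,\epsilon_0]$ be non-increasing, let $k=k(\tau)\ge(1+2\epsilon)\tau+\sqrt\tau$ be polynomially bounded, and let both be computable in time polynomial in $\tau$. Unless P = NP, no polynomial-time algorithm always returns a set $S$ with $|S|\le k$ and*
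$$g_{\lceil(1-\epsilon)\tau\rceil}(S)\ \ge\ C\Big(\epsilon+\frac1{\sqrt\tau}\Big)\mathrm{OPT}_\tau ,$$
*even when $f$ is the cut function of an explicitly given unweighted acyclic digraph.*

### 4.4 High-level overview of the analysis

The proofs are in the supplementary material. If step 1 does not already give a constant factor, the optimal set contains a witness of size $t+r=O(\tau)$. The margin $r$ may be as small as $1$. We must then find a comparable set with almost *exactly* as many elements.

Both subroutines do this by local search. Consider a current set $S$ that is too small. An element $u$ of the witness is typically blocked from entering $S$ by a low-value set $A_u\subseteq S+u$. Two blocking sets intersect in a low-value subset of $S$, whose elements we call *weak*. Counting then produces a group of blocked elements that outnumbers the weak elements responsible for blocking it.

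If one weak element is largely responsible for blocking some $u$, we swap the two, and the number of weak elements drops. Otherwise the responsibility is spread thinly. In that case a sampling argument shows that we can admit more elements than we remove. We find such exchanges by repeatedly "pouring" demand from blocked elements into one element of $S$.

For the hardness result, we attach many auxiliary elements to each edge of a cubic graph. They all become worthless when both ends of the edge are selected. A set that is far from independent therefore contains a large subset of tiny value, and the adversary removes everything else.

## 5 Conclusion

We have shown that the polynomial-time approximability of robust non-negative submodular maximization is $\Theta(\epsilon+1/\sqrt\tau)$. The constants and the running time have not been optimized, and ExRo is not proposed as a practical method. The hard instances rely on the direction of arcs, so it would be interesting to know whether symmetric objectives admit a better factor.

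---

# Supplementary Material

## A Technical Lemmas

In this section, $s$ is any non-negative submodular function with $s(\emptyset)=0$. We repeatedly use
$$s(A\cup A')\le s(A)+s(A'),\qquad s(A\cap A')\le s(A)+s(A').\tag{2}$$
For disjoint sets $B$ and $X$, define the *capacity*
$$c_s(B,X)=\min\{s(A):B\subseteq A,\ A\cap X=\emptyset\}.$$
It can be computed by submodular minimization and is monotone in each argument. It is also submodular in each argument, as one sees by taking the union and intersection of two minimizers.

Let $\phi$ be a monotone submodular function on an ordered set $D$. Its *greedy vector* $p$ assigns to each element its marginal gain over its predecessors. Then $p\ge0$, and $p(X)\le\phi(X)-\phi(\emptyset)$ for all $X\subseteq D$, with equality for $X=D$.

**Lemma A.1.** *If $c_s(e,D)\ge\gamma\ge0$, one can compute $p\in\mathbb R^D_{\ge0}$ such that $p(D)\le\gamma$ and $s(A)+p(A)\ge\gamma$ for all $A\ni e$.*

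*Proof.* Let $p$ be the greedy vector of $\phi=\min\{\gamma,c_s(e,\cdot)\}$ on $D$, so that $p(D)=\gamma-\phi(\emptyset)$. For $A\ni e$,
$$s(A)\ge\phi(D\setminus A)\ge\phi(\emptyset)+p(D\setminus A)=\gamma-p(A).\qquad\Box$$

Call $e\in S$ *$(s,\theta)$-weak* if it lies in some $A\subseteq S$ with $s(A)<2\theta$. One capacity computation tests this.

**Lemma A.2.** *Let $U\subseteq O\setminus S$. Suppose each $u\in U$ has a set $A_u$ with $u\in A_u\subseteq S+u$ and $s(A_u)<\theta$. Let $W$ consist of the $(s,\theta)$-weak elements of $S$ that are outside $O$, and let $U^*=\{u\in U:A_u\subseteq O\cup W\}$. Then*
$$|U^*|-|W|\ge|U|-|S\setminus O|.$$

*Proof.* For $u\in U\setminus U^*$, the set $A_u$ contains a non-weak element of $S\setminus O$. No such element lies in two sets $A_u,A_{u'}$, since their intersection is a subset of $S$ with value below $2\theta$ by (2). Hence $|U\setminus U^*|\le|S\setminus O|-|W|$. $\Box$

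An *$\eta$-pour* from $U$ into $w\notin U$ is a vector $x\in[0,\eta]^U$ with
$$x(U)\ge3\eta,\qquad x(A)\le s(A)\quad\text{for all }A\not\ni w.$$
The upper bounds describe the polymatroid of $c_s(\cdot,w)$ intersected with a box. All maximal vectors of such a polytope have the same sum [15]. We can therefore find a pour, if there is one, by raising each coordinate in turn as far as possible. Each raise takes one submodular minimization.

**Lemma A.3.** *Let $\zeta>0$, let $\beta,q$ be positive integers, and let $U,W$ be disjoint sets with $|U|\ge\max\{\beta,q/2\}$ and $|W|\le q$. Suppose that:*

*(i) $c_s(u,w)\le\zeta$ for all $u\in U$ and $w\in W$;*

*(ii) each $B\subseteq U$ of size $\beta$ has a superset $Z$ such that $s(A)\ge s(Z)+6\zeta\beta$ whenever $B\subseteq A\subseteq Z\setminus W$.*

*Then for $\eta=2\zeta\beta/q$ there is an $\eta$-pour from $U$ into some $w\in W$.*

*Proof.* Fix $B$, and intersect $Z$ with a minimizer for $c_s(B,w)$ for every $w\in W$. The resulting set lies between $B$ and $Z\setminus W$. By (2) and (ii),
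$$\sum_{w\in W}c_s(B,w)\ge6\zeta\beta .$$
For uniformly random $B$, some $w$ thus has $\mathbb E\,c_s(B,w)\ge6\zeta\beta/q=3\eta$.

Let $x^B$ be the greedy vector of $c_s(\cdot,w)$ on $B$. Its sum is $c_s(B,w)$, and its entries are at most $\zeta$ by (i). For $A\not\ni w$ we have $x^B(A)\le c_s(A\cap B,w)\le s(A)$. The mean $\mathbb E\,x^B$ has entries at most $\zeta\beta/|U|\le\eta$, so it is an $\eta$-pour. $\Box$

In both subroutines, the donors of a pour carry positive *loads*. To *execute* a pour, we take from each donor $u$ the smaller of $x_u$ and its remaining load. A pour that empties $j$ donors takes at least $(3-j)\eta$ in total. Hence, if $P$ pours empty $E$ donors and the donors' total initial load is at most $\Lambda$, then
$$3P\le E+\Lambda/\eta.\tag{3}$$

All numbers in the subroutines arise from values of $f$ and polynomially many rational parameters by sums, differences, minima and a single division by $\beta$. Their bit lengths are therefore polynomial.

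## B Proof of Proposition 4.2

### B.1 The subroutine

Let $\delta=a/(26R)$. Since $R\ge3$, we have $a\ge78\delta$. Call $S$ *solid* if all its nonempty subsets have value at least $\delta$, which can be tested with capacities. Here "weak" means $(f,\delta)$-weak. For $X\subseteq S$, put
$$Y(X)=\{u\notin S:c_f(u,X)\ge\delta\}.$$

SOLID starts from $S=\emptyset$. As soon as $|S|\ge m$, it returns $m$ elements of $S$. Until then it applies the first available move below, and it fails if there is none.

1. **Add** an element $u\notin S$ for which $S+u$ is solid.
2. **Swap** a weak $w\in S$ for an element $u\notin S$ with $c_f(u,w)\ge2\delta$.
3. **Exchange** $X$ for $Y(X)$, where $X$ is a *candidate* with $|Y(X)|>|X|$.

All three moves preserve solidity. Moves 1 and 3 increase $|S|$. Move 2 decreases the number of weak elements, since every subset of $S-w+u$ that contains $u$ has value at least $2\delta$. So there are $O(m^2)$ moves.

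The first candidate is $X=S$. If it gives no exchange, then $|Y(S)|<m$. For each $e\in S$, apply Lemma A.1 to $f$ with $D=V\setminus S$ and $\gamma=\delta$, obtaining a vector $p_e$. Give each $u\in Y(S)$ the load
$$\ell_u=\frac1\beta\Big(\delta+\sum_{e\in S}p_e(u)\Big).$$
The total load is at most $\Lambda:=2m\delta/\beta$. Further candidates are generated by running the following two stages afresh for each $q=1,\dots,m$.

**Pouring stage.** Set $\eta=6\delta\beta/q$ and $T=\{u\in Y(S):\ell_u>\eta\}$. Start from $X=\emptyset$, and let $y_u$ denote the load taken from $u$ so far. Call $u\in Y(S)$ *finished* if $y_u=\ell_u$ or $u\in Y(X)$. Call it *active* if it is neither finished nor in $T$.

Let $s(A)=f(A)-y(A)$ on the ground set $V\setminus X$. While there is an $\eta$-pour from the active elements into some $w\in S\setminus X$, execute it and add $w$ to $X$. This keeps $s$ non-negative.

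Let $F$ be the final set of finished elements. If $(S\setminus X)\cup F$ has at least $m$ elements, SOLID stops and returns $m$ of them. Otherwise, put $Y_0=F\cup T$.

**Halving stage.** For $i=1,\dots,R$, do the following. Reset $X=\emptyset$. While some weak $w\in S$ satisfies
$$\sum_{u\in Y_{i-1}\setminus Y(X)}\big(c_f(u,X+w)-c_f(u,X)\big)\ge6\delta,\tag{4}$$
add $w$ to $X$. The resulting $X$ is a candidate, and we set $Y_i=Y_{i-1}\cap Y(X)$.

### B.2 The value of a returned set

We must show that $f(A)\ge\delta/2$ for every subset $A$ of the output with $|A|\ge\beta$. This is clear for a solid output.

Suppose the output comes from a pouring stage. Then $A$ avoids $X$. If $A$ meets $Y(X)$, then $f(A)\ge\delta$. Otherwise $y_u=\ell_u$ for all $u\in A\setminus S$. Using $s(A)\ge0$ and then Lemma A.1,
$$f(A)\ge\ell(A\setminus S)\ge\frac1\beta\Big(\delta|A\setminus S|+\sum_{e\in A\cap S}p_e(A)\Big)\ge\frac{|A|}\beta\big(\delta-f(A)\big).$$
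Since $|A|\ge\beta$, this forces $f(A)\ge\delta/2$.

### B.3 Success in the presence of a witness

Suppose that $O$ is a witness and that SOLID fails at $S$. Since move 1 is unavailable, Lemma A.2 applies with $s=f$, $\theta=\delta$ and $U=O\setminus S$. It gives sets $U^*$ and $W$ with
$$q:=|U^*|\ge|W|+|O|-|S|\ge\max\{|W|,\ 2\beta-1,\ m-|S|\}.\tag{5}$$
Let $u\in U^*$. If $A\ni u$ avoids $W$, then $A\cap A_u$ is a nonempty subset of $O$. By (2),
$$c_f(u,W)\ge a-\delta.\tag{6}$$
Thus $U^*\subseteq Y(S)$, so $q<m$ and this value of $q$ was tried. Since move 2 is unavailable, submodularity also gives
$$c_f(u,X+w)-c_f(u,X)<2\delta\qquad(u\notin S,\ w\text{ weak},\ X\subseteq S).\tag{7}$$

**The set $Y_0$ contains more than half of $U^*$.** Otherwise at least $q/2$ elements of $U^*$, and hence at least $\beta$, are active when pouring ends. We apply Lemma A.3 to these elements and $W\setminus X$, with $\zeta=3\delta$.

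Condition (i) holds because $c_s(u,w)\le c_f(u,X+w)<3\delta$, by (7) and $u\notin Y(X)$.

For (ii), intersect each $A_u$, $u\in B$, with a minimizer for $c_f(u,X)$, and let $Z$ be the union of these intersections. Then $Z$ avoids $X$, and $s(Z)\le f(Z)\le2\delta\beta$. If $B\subseteq A\subseteq Z\setminus W$, then $A\subseteq O$ and $A\setminus S=B$. Hence $y(A)\le\beta\eta\le6\delta\beta$, and
$$s(A)\ge a\beta-6\delta\beta\ge s(Z)+18\delta\beta.$$
So another pour exists, which is a contradiction.

**The set $Y_0$ is small.** By (3), $3|X|\le|F|+\Lambda/\eta$. The pouring stage did not return, so $|F|<|X|+m-|S|\le|X|+q$. Together these give $|F|<\frac32q+\frac12\Lambda/\eta$. Also $|T|\le\Lambda/\eta=mq/(3\beta^2)$. Therefore
$$|Y_0|<\frac q4\Big(6+\frac{2m}{\beta^2}\Big)\le2^R\,\frac q4 .$$

**Each round halves $Y_i$.** By (7), each $u$ contributes less than $3\delta$ in total to the sums (4) for the elements added in one round. Hence $|X|\le|Y_{i-1}|/2$. The candidate gives no exchange, so $|Y_i|\le|Y(X)|\le|X|$. It follows that $|Y_R|<q/4$.

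**Each round loses little of $U^*$.** Let $u\in U^*\cap(Y_{i-1}\setminus Y_i)$, and let $X$ be the final set of round $i$. By submodularity and (6),
$$\sum_{w\in W}\big(c_f(u,X+w)-c_f(u,X)\big)\ge a-2\delta\ge24R\delta .$$
No $w\in W$ satisfies (4), so there are at most $6\delta|W|/(24R\delta)\le q/(4R)$ such elements $u$.

After $R$ rounds, $Y_R$ therefore contains more than $q/4$ elements of $U^*$. This contradicts $|Y_R|<q/4$. $\Box$

## C Proof of Proposition 4.3

Set $\lambda=a\beta/(54m)$ and $\theta=a/27$, so that $\theta\beta=2\lambda m$. Call $S$ *independent* if $f(A)\ge\lambda|A|$ for all $A\subseteq S$. This can be tested by submodular minimization. LOAD stops as soon as it finds an independent set with at least $m$ elements, and returns $m$ of them. The output then has $g_{m-\beta}\ge\lambda\beta$, as required.

### C.1 Shrinking the ground set

Greedily build a maximal independent set $S_1\subseteq V$, and then a maximal independent set $S_2\subseteq V\setminus S_1$. We may assume that both have fewer than $m$ elements. Put $H=S_1\cup S_2$. We claim that every witness $O$ satisfies
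$$|O\setminus H|\le\beta-1.\tag{8}$$

Otherwise, take $B\subseteq O\setminus H$ of size $\beta$, and let $h(A)=f(A)-\lambda|A|$. Fix $i\in\{1,2\}$. By maximality, each $u\in B$ lies in a subset of $S_i+u$ on which $h$ is negative. Unite these sets one at a time. Each new set meets the previous union inside $S_i$, where $h\ge0$. By submodularity, the final union $Z_i$ has $h(Z_i)<0$, and so $f(Z_i)<2\lambda m$.

Since $Z_1\cap Z_2=B$, inequality (2) gives $f(B)<4\lambda m<a\beta$. This is a contradiction, which proves (8).

### C.2 The local search

From now on the ground set is $H$. We maintain loads $\ell\in\mathbb R^H_{\ge0}$ such that
$$s(A):=f(A)+\ell(A)-\lambda|A|\ge0\qquad\text{for all }A\subseteq H.\tag{9}$$
Initially $\ell\equiv\lambda$. The set $S=\{u:\ell_u=0\}$ is always independent.

Call $u$ *heavy* if $\ell_u\ge\theta$, and let $L=\{u:0<\ell_u<\theta\}$. The total load will never increase, so it stays below $\theta\beta$. In particular, at most $\beta-1$ elements are heavy. Here "weak" means $(s,\theta)$-weak.

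Moving amounts $x_u\le\ell_u$ to an element $w$ preserves (9) whenever $x(A)\le s(A)$ for all $A\not\ni w$. LOAD applies the first available move below, and it fails if there is none.

1. **Drain.** Suppose $u\in L$ has $c_s(u,D)\ge\ell_u$, where $D=(H\setminus S)-u$. Take $p$ from Lemma A.1 with $\gamma=\ell_u$. Add $p$ to the loads and set $\ell_u=0$. This preserves (9) and decreases $|L|$.

2. **Swap.** Suppose $u\in L$ and a weak $w\in S$ have $c_s(u,w)\ge3\theta$. Move all the load of $u$ to $w$. Subsets of $S-w+u$ that contain $u$ now have $s>2\theta$, and its other subsets are unaffected. So the number of weak elements decreases, while $|L|$ and the number of heavy elements do not change.

3. **Collect.** Suppose a weak $w\in S$ has $c_s(L,w)\ge4\theta$. Let $x$ be the greedy vector of $c_s(\cdot,w)$ on $L$. Its entries are below $3\theta$, since no swap is available. Move $\min\{x_u,\ell_u\}$ from each $u\in L$ to $w$. If two or more donors are emptied, then $|L|$ decreases. Otherwise $w$ receives at least $\theta$ and becomes heavy, and $|L|$ does not increase.

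4. **Batch.** For each $q=1,\dots,2m$, try the following from the current loads, keeping the sets $L$ and $S$ fixed during the trial. Set $\eta=8\theta\beta/q$. While there is an $\eta$-pour from the not yet emptied elements of $L$ into some $w\in S$, execute it, give the load taken to $w$, and update $s$. By (3), there are $O(m)$ pours. Accept the trial if there are fewer pours than emptied donors, and undo it otherwise. An accepted trial decreases $|L|$ and completes the move.

Every move lexicographically decreases the triple $(|L|,\ -\#\text{heavy},\ \#\text{weak})$. Hence there are $O(m^3)$ moves.

### C.3 Success in the presence of a witness

Suppose that $O$ is a witness and that LOAD fails, so $|S|<m$. Let $U=O\cap L$. By (8) and the bound on heavy elements,
$$|U|-|S\setminus O|\ge|O|-2(\beta-1)-|S|\ge2\beta-1.$$
No drain is available, so each $u\in U$ has a set $A_u$ with $u\in A_u\subseteq S+u$ and $s(A_u)<\theta$. Lemma A.2 gives $U^*$ and $W$ with $q:=|U^*|\ge|W|+2\beta-1$.

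Consider the trial for this $q$, and let $s'$ be the function (9) at its end. Suppose at least $q/2$ elements of $U^*$, and hence at least $\beta$, have not been emptied. We apply Lemma A.3 to $s'$, these elements and $W$, with $\zeta=4\theta$.

For (i), let $w\in W$. Since move 3 is unavailable, some $A\supseteq L$ with $w\notin A$ has $s(A)<4\theta$. All load moved in the trial starts inside $A$. Hence $s'(A)\le s(A)<4\theta$.

For (ii), let $Z=\bigcup_{u\in B}A_u$. By (2) and the bound on total load,
$$s'(Z)\le s(Z)+\theta\beta\le2\theta\beta .$$
If $B\subseteq A\subseteq Z\setminus W$, then $A\subseteq O$, and
$$s'(A)\ge a\beta-\lambda|H|\ge26\theta\beta\ge s'(Z)+6\zeta\beta .$$

So another pour exists, which is a contradiction. The trial therefore empties $E>q/2$ donors. By (3), its number of pours satisfies $3P\le E+q/8<2E$. The trial is then accepted, contradicting failure. $\Box$

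## D Proof of Theorem 4.4

Every recorded set has at most $k$ elements, and every recorded bound is a lower bound on its value $g_t$. The running time is polynomial. It remains to exhibit one large bound.

Assume $\mathrm{OPT}_\tau>0$. Let $O^*$ be an optimal set, and consider the iteration with $v\le\mathrm{OPT}_\tau<2v$. If $f_\lambda(O^*)\ge v/2$, step 1 records a bound of at least $v/8-v/16=v/16$, which suffices. So assume $f_\lambda(O^*)<v/2$.

### D.1 Characterizing the optimal set

**Lemma D.1.** *There is a set $O\subseteq O^*$ with $\tau<|O|<8\tau$ such that, for $r=|O|-t$,*
$$f(A)\ge\frac{v\omega_r}8\min\{|A|,r\}\qquad\text{for all }A\subseteq O.$$

*Proof.* Let $J_0$ attain the minimum defining $f_\lambda(O^*)$, and put $O_1=O^*\setminus J_0$. Then $f(J_0)<v/2$ and $|O_1|<8\tau$. For $Z\subseteq O_1$ with $|Z|\le\tau$, inequality (2) gives
$$f(O_1\setminus Z)\ge f(O^*\setminus Z)-f(J_0)>v/2.\tag{10}$$

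Let $\psi(i)=\frac v8\sum_{j=1}^i\omega_j$, with $\psi(i)=0$ for $i\le0$. The weights $\omega_j$ are non-increasing. They sum to at most $2$ over $j\le\sigma$ and to at most $1$ over $j>\sigma$. Thus $\psi<v/2$.

Choose $J\subseteq O_1$ minimizing $f(J)+\psi(|O_1\setminus J|-t)$, and put $O=O_1\setminus J$. Comparison with the empty set gives $f(J)<v/2$, so $|O|>\tau$ by (10). For $A\subseteq O$, comparison with $J\cup A$ gives
$$f(A)\ge f(J\cup A)-f(J)\ge\psi(r)-\psi(r-|A|)\ge\frac{v\omega_r}8\min\{|A|,r\}.\qquad\Box$$

### D.2 Completing the proof

Step 2 tries this value of $r$. Since $5\beta-4\le r$ and $\beta\le r$, the set $O$ is an $(m,\beta,a)$-witness. Hence neither subroutine fails.

**The case $r>\sigma$.** Here $a\ge v\sigma/(16r^2)$, $\beta\ge r/5$ and $m<8\tau$. LOAD gives the bound
$$\frac{a\beta^2}{54m}\ge\frac{v\sigma}{172800\,\tau}.$$

**The case $r\le\sigma$.** Since $r>\tau-t$, we have $\sigma=\lceil\sqrt\tau\rceil$. Thus $m\le2\sigma^2$ and $\sigma^2\le4\tau$. Using $\log_2x\le\frac32(x-1)$ for $x\ge1$,
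$$R\le1+\log_2\big(106\,\sigma^2/r^2\big)\le8+4\log_2\sqrt{\sigma/r}\le8\sqrt{\sigma/r}.$$
Since $a\ge v/(16\sqrt{r\sigma})$, SOLID gives the bound
$$\frac a{52R}\ge\frac v{6656\,\sigma}\ge\frac{v\sigma}{26624\,\tau}.$$

Finally, $v>\mathrm{OPT}_\tau/2$ and $3\sigma\ge\epsilon\tau+\sqrt\tau$. The theorem follows with $c=10^{-7}$. $\Box$

## E Proof of Theorem 4.5

Maximum independent set is APX-hard on cubic graphs [1], so it has no approximation scheme unless P = NP [5]. A cubic graph on $N$ vertices has an independent set of size at least $N/4$. Hence there is a constant $\gamma\in(0,1)$ such that, unless P = NP, no polynomial-time algorithm always finds an independent set within an additive $\gamma N$ of the maximum.

Set
$$\mu_0=\lceil48/\gamma\rceil,\qquad\epsilon_0=\gamma/(16\mu_0),\qquad C=2049/\gamma^2,$$
and suppose that an algorithm as in the theorem exists. Let $G$ be a cubic graph with vertex set $Q$, where $N=|Q|\ge\mu_0$. Put $h=\lfloor\gamma N/4\rfloor\ge\gamma N/8$. By trying all values, we may assume that we know the maximum size $i$ of an independent set. We may also assume $i>4h$, since otherwise the empty set is good enough.

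**The instance.** For each edge of $G$, create $\mu$ new vertices called its *guards*, each with an arc to both ends of the edge. Let $\Gamma$ be the set of guards. Add a sink $z$ and an arc from each vertex of $Q$ to $z$. Let $f(A)$ count the arcs leaving $A$, and set
$$\tau=\tau_\mu=|\Gamma|+i-h .$$
Then $\frac32\mu N\le\tau_\mu\le2\mu N$. Add isolated vertices if they are needed to make $n\ge k$. They affect neither $f$ nor $g_t$, so we delete them from any output.

**The choice of $\mu$.** Take the largest integer $\mu\in[\mu_0,N]$ with $\epsilon(\tau_\mu)\tau_\mu\le h$. The choice of $\epsilon_0$ ensures that $\mu_0$ qualifies.

If $\mu=N$, then $\tau^{-1/2}\ge1/(2\mu)$ and $h\le\sqrt\tau$. If $\mu<N$, then $h<\epsilon(\tau_{\mu+1})\tau_{\mu+1}\le2\epsilon\tau$, where $\epsilon=\epsilon(\tau)$. In both cases,
$$\epsilon+\frac1{\sqrt\tau}\ge\frac\gamma{32\mu},\qquad k\ge\tau+h,\qquad t\ge\tau-h=|\Gamma|+i-2h.\tag{11}$$

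**The optimum is large.** Let $I$ be a maximum independent set. The set $I\cup\Gamma$ has $\tau+h\le k$ elements, and each of them has an arc leaving $I\cup\Gamma$. Hence $\mathrm{OPT}_\tau\ge h$. By (11), the algorithm returns a set $S$ with
$$g_t(S)\ge\frac{C\gamma h}{32\mu}>\frac{8N}\mu.\tag{12}$$
In particular, $|S|\ge t+1$. This implies $|S\cap Q|\ge i-2h$ and $|\Gamma\setminus S|\le N$.

**The output is almost independent.** Suppose that $G[S\cap Q]$ has a matching with $h$ edges. At most $2N/\mu$ edges have more than half of their guards outside $S$. Let $j=\lceil2(N+1)/\mu\rceil\le4N/\mu$. Since $h\ge6N/\mu$, we can choose $j$ matching edges that each have at least $\mu/2$ guards in $S$.

Let $A$ consist of the ends of these edges and their guards in $S$. Then $|A|\ge N+1$, so $|S\setminus A|\le|\Gamma|\le t$. The adversary can therefore leave exactly $A$. The only arcs leaving $A$ go to $z$, so $f(A)=2j\le8N/\mu$. This contradicts (12).

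Thus a maximal matching of $G[S\cap Q]$ has fewer than $h$ edges. Deleting its vertices from $S\cap Q$ leaves an independent set with more than $i-4h\ge i-\gamma N$ vertices. We have found this set in polynomial time, so P = NP. $\Box$
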